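# Privacy-preserving Class Ratios that Commute with Merging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how accurately class ratios can be published by a private mechanism that commutes with the merging of classes. The scaled Dirichlet mechanism of Iyer, Nath and Sarawagi has this property when its scale is fixed, but it is (ε, δ)-private only for δ > 0. Suppose every class has at least t instances, and let L = min{εt, ln(ε/δ)}. We construct an unbiased, non-negative mechanism that commutes with merging and has variance O(L^{2/3}/(tε²)) per instance. It is built from squares of Hermite polynomials, and it allows δ = 0. We show that the exponent 2/3 is optimal for large sets. In particular, the best variance per instance under pure privacy has order t^{−1/3}ε^{−4/3}. Every mechanism that resamples or reweights the instances, including the Dirichlet mechanism, is worse by a factor Ω(L^{1/3}).

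## 1. INTRODUCTION

In this work we study the release of class counts when the classes can be grouped in more than one way. Diagnoses are grouped into disease families, and parties into coalitions. A publisher may privatize the fine counts and let analysts add them up, or may add them up first and then privatize. With Laplace noise the two releases differ, and the error of a group depends on how finely it was subdivided.

Iyer, Nath and Sarawagi [12] release label counts η₁, …, η_c by sampling from Dir(ση₁, …, ση_c). They prove privacy when all the counts are large. For a fixed σ their mechanism has a further property that they do not discuss: merging classes before or after the release gives exactly the same distribution. The output is also always a valid vector of proportions. We call a mechanism with these two properties *mergeable*, and ask:

*What is the most accurate private mergeable mechanism, and does it need δ > 0?*

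The obvious way to be mergeable is to give each instance a random weight and report the total weight of each class. Dirichlet sampling, multinomial sampling and subsampling all work in this way. We show that the optimal mechanism does not. Its noise can be divided among groups of t or more instances, but not among single instances.

With L = min{εt, ln(ε/δ)}, our contributions are the following.

1. We give an unbiased mergeable mechanism with variance O(L^{2/3}/(tε²)) per instance. It works for every set size, every number of classes, and also for δ = 0.
2. We prove a matching lower bound as the set size grows. For δ = 0 it covers all mergeable mechanisms. For δ > 0 it covers all of them when 4ε³t ≤ L. For larger t it covers those that accept fractional counts, as the Dirichlet mechanism and ours do.
3. We show that reweighting the instances requires variance Ω(L/(tε²)) per instance. Under pure privacy the best reweighting has variance of order 1/ε however large the classes are, whereas ours tends to zero.

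Section 2 presents and analyzes the mechanism. Section 3 proves the lower bounds, and Section 4 applies the results to class ratio estimation. Sections 5 and 6 discuss earlier work and open questions.

## 2. MERGEABLE RELEASE OF CLASS RATIOS

### 2.1 Problem statement

Fix public integers m ≥ t ≥ 1. An *input* is an integer vector η of any length c, with sum m and all entries at least t. A mechanism g maps each input to a random vector θ = g(η) of the same length. The published class ratios are θ/m.

For a surjection π: {1, …, c} → {1, …, c′}, let πη be the vector obtained by adding up the entries that have the same image. We call g *mergeable* if

$$\theta_y\ge 0\ \ \forall y,\qquad \sum_y\theta_y=m, \tag{A0}$$

$$g(\pi\eta)\ \text{ has the same law as }\ \pi g(\eta)\qquad\forall\,\eta,\pi. \tag{A1}$$

Two inputs are neighbors if one is obtained from the other by moving a unit between two classes. The mechanism is (ε, δ)-*private* if, for all neighbors η, η′ and all events B,

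$$P[g(\eta)\in B]\le e^{\epsilon}P[g(\eta')\in B]+\delta .$$

As in [10, 12], the guarantee concerns inputs in which no class is rare. A publisher can enforce this condition by adding t dummy instances to each class.

The *distortion* of g is its largest squared error per instance:

$$V(g)=\sup_{\eta,\,y}\ \mathbb E(\theta_y-\eta_y)^2/\eta_y .$$

We say that g *accepts fractional counts* if all these definitions are applied with real vectors allowed as inputs.

Throughout, 0 < ε ≤ 1/2, δ ≥ 0, and L = min{εt, ln(ε/δ)}. Thus L = εt when δ = 0. Constants in O(·), Ω(·) and Θ(·) are universal.

### 2.2 Existing mechanisms

A *weighted bootstrap* draws exchangeable weights W₁, …, W_m ≥ 0 with sum m, independently of the labels, and reports the total weight of each class. Every weighted bootstrap is mergeable. Conversely, a mergeable mechanism that is defined down to classes of size one is a weighted bootstrap: take W = g(1, …, 1) and apply (A1).

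The Dirichlet mechanism with fixed σ is the bootstrap with W/m ∼ Dir(σ, …, σ); compare [18]. Its distortion tends to 1/σ as m grows. Its likelihood ratios are proportional to (θ_i/θ_j)^σ and hence unbounded, so it needs δ > 0. In [12], σ is tuned to the input, which in general breaks (A1). We let σ depend only on public parameters.

Multinomial sampling of N labels is private with δ = 0 when N ln(1 + 1/t) ≤ ε. Its distortion is about m/N, which grows linearly with the size of the set.

### 2.3 Our Mechanism

We start from Mehler's formula [19]. For x > 0, define h_j = h_j(x) by h₋₁ = 0, h₀ = 1 and

$$\sqrt j\,h_j=\sqrt x\,h_{j-1}-\sqrt{j-1}\,h_{j-2}. \tag{1}$$

In terms of Hermite polynomials, $h_j=H_j(\sqrt{x/2})/\sqrt{2^j j!}$. The formula states that, for |w| < 1,

$$M_x(w):=\frac{1}{\sqrt{1-w^2}}\exp\Big(\frac{xw}{1+w}\Big)=\sum_{j\ge0}h_j^2\,w^j. \tag{2}$$

So M_x has non-negative coefficients, although those of its exponent alternate in sign.

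The mechanism has one parameter b ≥ 10. Put q = e^{−1/b} and w = qz, and define

$$A(z)=\sum_{k\ge0}(1+k/b)^{-4}z^k,\qquad \nu(z)=\ln A(z)-2\ln(1-w)-\tfrac12\ln(1-w^2),$$

$$G^s(z)=\exp\Big(s\Big[b^3\Big(\frac{w}{1+w}-\frac{q}{1+q}\Big)+\nu(z)-\nu(1)\Big]\Big). \tag{3}$$

Lemma 1 below shows that, for every real s ≥ 1, G^s is the generating function of a probability law μ_s on {0, 1, 2, …}. On input η the mechanism does the following.

1. Draw S_y ∼ μ_{η_y/t} independently for each class, and let T = Σ_y S_y.
2. If T < 𝔼T/2, return to step 1.
3. Publish θ_y = mS_y/T.

The total T has law μ_{m/t}. Hence neither the threshold in step 2 nor the probability of passing it depends on the input.

### 2.4 Main result of the analysis

**THEOREM 1.** *There are universal constants γ, L₀ > 0 with the following property. If L ≥ L₀ and b² = γεt/L^{1/3}, then for every m the mechanism is mergeable, unbiased and (ε, δ)-private. It accepts fractional counts, and*

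$$V(g)=O\Big(\frac{L^{2/3}}{t\epsilon^2}\Big).$$

Section 2.4.1 interprets the bound and Section 2.4.2 proves it.

#### 2.4.1 Properties of our mechanism

The table collects the distortion for large m, using the lower bounds of Section 3.

| Mechanism | δ = 0 | δ > 0 |
|---|---|---|
| Dirichlet, fixed σ | not private | Ω(L/(tε²)) |
| Best weighted bootstrap | Θ(1/ε) | Ω(L/(tε²)) |
| Best mergeable mechanism | Θ(t^{−1/3}ε^{−4/3}) | Θ(L^{2/3}/(tε²)) |

*The lower bound in the last cell assumes fractional counts or 4ε³t ≤ L.*

The gain comes from the shape of μ₁, which has mean of order b³ but variance only of order b². A compound Poisson law on the non-negative integers always has variance at least its mean. By Theorem 3 below, G^{1/t} must have a negative coefficient once L is large, so it does not describe a random weight for a single instance.

Mergeability itself has a cost. Laplace noise on m/t classes of size t gives variance 8n/(tε²) for a union of classes containing n instances. The factor L^{2/3} is the overhead relative to this release, which satisfies neither (A0) nor (A1).

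#### 2.4.2 Proof of Theorem 1

Lemmas 1 and 2 establish everything except privacy. Lemma 3 limits how fast the coefficients in (2) can grow. Lemma 4 uses it to bound the dependence of μ_s on s.

For power series we write F ⪯ F′ when every coefficient of F is at most the corresponding coefficient of F′.

**LEMMA 1.** *For s ≥ 1, G^s is a probability generating function. Moreover,*

$$0\preceq\nu\,G^s\preceq1280\,b\,G^s,\qquad 0\le\nu(1)\le40b.$$

PROOF. The coefficients a_k of A are positive and log-convex, and a₀ = 1. Kaluza's theorem [13] says that such a series satisfies 1/A = 1 − B with B ⪰ 0. Hence ln A ⪰ 0 and ν ⪰ 0. With x = sb³ we can factor

$$G^s(z)=\frac{M_x(w)}{M_x(q)}\cdot\frac{(1-q)^2}{(1-w)^2}\cdot R_s(z),\qquad R_s(z)=\frac{A(z)}{A(1)}\,e^{(s-1)(\nu(z)-\nu(1))}. \tag{4}$$

Each of the three factors is a probability generating function, the first by (2).

Since A = exp(ln A), we have ln A ⪯ A. Also q^k ≤ 13a_k, because (1 + u)⁴e^{−u} ≤ 13 for u ≥ 0. So the k-th coefficient of ν is at most a_k + 3q^k ≤ 40a_k.

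For j ≤ k/2 we have a_{k−j} ≤ 16a_k, which gives A² ⪯ 32A(1)A. Finally, A(1) ≤ 1 + b/3 ≤ b. Both bounds follow, since G^s is A times a series with non-negative coefficients. □

**LEMMA 2.** *The mechanism is mergeable and unbiased. Step 2 is passed with probability at least 1/2, and V(g) ≤ 1728t/b⁴.*

PROOF. Property (A0) is clear. Property (A1) follows from μ_s ∗ μ_{s′} = μ_{s+s′}.

Let ρ = η_y/m and s = η_y/t. Then

$$\mathbb E[S_yz^T]=z\,(G^s)'\,G^{m/t-s}=\rho\,z\,(G^{m/t})'=\rho\,\mathbb E[Tz^T].$$

Thus 𝔼[S_y | T] = ρT, and θ is unbiased.

Let α and v be the mean and variance of μ₁. Differentiating (3) gives α ≥ b³q/(1 + q)² ≥ b³/6 and

$$v\le \frac{b^3q(1-q)}{(1+q)^3}+\frac{\sum_kk^2a_k}{A(1)}+\frac{2q}{(1-q)^2}+\frac{2q^2}{(1-q^2)^2}\le\frac{b^2}4+3b^2+2b^2+\frac{b^2}2 .$$

Here we used Σk²a_k ≤ b³ and A(1) ≥ b/3. So v/α² ≤ 216/b⁴. By Chebyshev's inequality, step 2 rejects with probability at most 864/b⁴ ≤ 1/2.

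On acceptance, θ_y − η_y = (m/T)(S_y − ρT) with m/T ≤ 2t/α. Before conditioning, 𝔼(S_y − ρT)² = v(1 − ρ)η_y/t. Conditioning at most doubles this, so V(g) ≤ 8tv/α². □

**LEMMA 3.** *Let N ≥ 10 be an integer with N³ ≤ x, and put U_k = Σ_{j≤k} h_j². For every k ≥ x/4 − x/N²,*

$$U_k\le\frac{4096}{N}\sum_{j\le k}U_j .$$

PROOF. Put D = x/N², so that D ≥ N. We first show that

$$h_k^2\le1024\,U_k/N\qquad\text{for }k\ge x/4-2D. \tag{5}$$

Induction on (1) gives the Christoffel–Darboux identity

$$U_{k-1}=\big(\sqrt k\,h_{k-1}-\tfrac12\sqrt x\,h_k\big)^2+(k-x/4)\,h_k^2 .$$

This proves (5) for k ≥ x/4 + D.

For the remaining k, every j in [k − 2N, k] satisfies |4j/x − 1| ≤ 16/N². By (1), the second difference d_j = h_j − 2h_{j−1} + h_{j−2} then satisfies

$$|d_j|=\Big|\big(\sqrt{x/j}-2\big)h_{j-1}+\big(1-\sqrt{1-1/j}\big)h_{j-2}\Big|\le\frac{19|h_{j-1}|+|h_{j-2}|}{N^2}.$$

For 1 ≤ i ≤ N, telescoping and the Cauchy–Schwarz inequality give

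$$|h_k-2h_{k-i}+h_{k-2i}|\le N\sum_{j=k-2N+2}^{k}|d_j|\le29\sqrt{U_k/N}.$$

The average of 2|h_{k−i}| + |h_{k−2i}| over these i is at most $3\sqrt{U_k/N}$. Hence $|h_k|\le32\sqrt{U_k/N}$, which is (5).

Now let k ≥ x/4 − D. By (5), U_{k−i} ≥ U_k/2 for every integer i with 0 ≤ i ≤ N/2048. Summing over these i proves the lemma. □

**LEMMA 4.** *Let L ≥ 1. There is a universal constant K such that, for all s ≥ 1 and all k,*

$$-Kb^2L^{1/3}\mu_s(k)-e_s(k)\ \le\ \partial_s\mu_s(k)\ \le\ Kb^2\mu_s(k),$$

*where e_s ≥ 0 and Σ_k e_s(k) ≤ b²e^{−L}/2. If b ≤ L^{1/3}, we may take e_s = 0.*

PROOF. Let x = sb³ and $D_s=\frac{1-w}{1+w}G^s$. Differentiating (3) gives

$$\partial_sG^s=\Big[\frac{b^3}{2}\tanh\frac1{2b}+\nu(z)-\nu(1)\Big]G^s-\frac{b^3}2D_s .$$

Passing from G^s to D_s replaces the factor (1 − w)^{−2} in (4) by (1 − w²)^{−1}. Since 0 ⪯ (1 − w²)^{−1} ⪯ (1 − w)^{−1} ⪯ (1 − w)^{−2},

$$0\preceq D_s\preceq\frac{M_x(w)}{M_x(q)}\cdot\frac{(1-q)^2}{1-w}\cdot R_s\preceq G^s. \tag{6}$$

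Together with Lemma 1 this gives

$$-40b\,G^s-\tfrac12b^3D_s\ \preceq\ \partial_sG^s\ \preceq\ (b^2/4+1280b)\,G^s. \tag{7}$$

The upper bound follows.

For the lower bound put N = ⌊b/(2L)^{1/3}⌋. If N < 10, then b³ = O(b²L^{1/3}), and (6) and (7) prove the claim with e_s = 0. This includes the case b ≤ L^{1/3}.

Suppose that N ≥ 10, and put k₀ = x/4 − x/N². Let J have generating function M_x(qz)/M_x(q). The function u ↦ 1/(1 + e^u) has slope at most −1/4 + u²/16, and 1/b ≤ 1/N. Therefore

$$\ln\mathbb Ee^{-J/N}\le-\frac xN\Big(\frac14-\frac1{4N^2}\Big).$$

Markov's inequality gives P[J < k₀] ≤ exp(−3x/(4N³)) ≤ e^{−L}.

The coefficients of w^k in M_x(w)/(1 − w) and in M_x(w)/(1 − w)² are U_k and Σ_{j≤k} U_j respectively. Applying Lemma 3 to the terms with k ≥ k₀ in (6), we obtain

$$D_s\preceq\frac{4096}NG^s+\frac{(1-q)^2}{M_x(q)}\,R_s\sum_{k<k_0}U_kw^k .$$

The coefficients of the last term add up to at most (1 − q)P[J < k₀] ≤ e^{−L}/b. Since b³/N = O(b²L^{1/3}), substituting in (7) completes the proof. □

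We now combine the lemmas. Take γ = min{1/2, 1/(2K)}. Since εt ≥ L, we have b² ≥ γL^{2/3}, so b ≥ 10 once L₀ is large. Lemma 2 then gives every claim except privacy.

We integrate Lemma 4 over an interval of length 1/t, noting that Kb²L^{1/3}/t ≤ ε/2. If L = εt, then b ≤ L^{1/3} and there is no additive term. Otherwise e^{−L} = δ/ε, and the additive term integrates to at most b²e^{−L}/(2t) ≤ δ/4. In both cases Grönwall's inequality gives, for every s ≥ 1 and every set B,

$$\mu_{s+1/t}(B)\le e^{\epsilon/2}\mu_s(B),\qquad\mu_s(B)\le e^{\epsilon/2}\mu_{s+1/t}(B)+\delta/2 .$$

Between neighboring inputs one count rises by one and another falls by one. So the vector (S_y) is (ε, δ/2)-private. Step 2 conditions on an event whose probability is the same for all inputs and is at least 1/2. This preserves ε and at most doubles the additive term. Step 3 is post-processing, and Theorem 1 follows. □

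## 3. LIMITS OF MERGEABLE MECHANISMS

In this section t, ε and δ are fixed, with L ≥ 24, and m grows.

**THEOREM 2.** *Suppose that for infinitely many m there is a mergeable (ε, δ)-private mechanism with distortion at most V. Assume that 4ε³t ≤ L, or that these mechanisms accept fractional counts. Then*

$$V=\Omega\Big(\frac{L^{2/3}}{t\epsilon^2}\Big).$$

The condition 4ε³t ≤ L always holds when δ = 0. The mechanisms need not be unbiased, and their noise may be correlated in any way.

### 3.1 Proof of Theorem 2

Lemma 5 extracts a convolution semigroup whose lower tail is forced by privacy to be heavy. Lemma 6 limits how heavy that tail can be.

Put τ² = tV. If ετ > L/16, then V > L²/(256tε²) and we are done. So assume ετ ≤ L/16.

Choose a positive integer r with 4ε³t ≤ r²L, taking r = 1 if only integer counts are accepted. Let 𝒩 be the set of multiples of 1/r that are at least t.

**LEMMA 5.** *There are laws λ_n on [0, ∞), for n ∈ 𝒩, such that λ_n ∗ λ_{n′} = λ_{n+n′}. The law λ_t has mean t and variance at most 2τ². The function*

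$$\Lambda(u)=\ln\int e^{u(t-x)}\,d\lambda_t(x)$$

*satisfies Λ(2ε) ≥ L/4.*

PROOF. *Passing to the limit.* For a tuple (n₁, …, n_j) from 𝒩, consider the first j coordinates of the release on the input (n₁, …, n_j, m − Σn_i). The distortion bound makes these laws tight. There are countably many tuples, so the laws all converge weakly along one subsequence of m.

By (A1), the limit laws are consistent under permuting coordinates and under adding two coordinates. They are also consistent under deleting a coordinate, which amounts to merging it into the last class. They therefore define an array (X_{n,i}), with n ∈ 𝒩 and i ≥ 1, whose law is invariant under separate permutations within the rows.

We apply de Finetti's theorem for partially exchangeable arrays [3]. It states that each row has a limiting empirical law λ_n, and that given these random laws the entries are independent with X_{n,i} ∼ λ_n.

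*The semigroup property.* Interleave the sequence (X_{n,2i} + X_{n′,2i+1})_i with row n + n′. By consistency under addition, the result is exchangeable. Its two subsequences therefore have the same empirical limit. That is, λ_n ∗ λ_{n′} = λ_{n+n′} almost surely.

*Moments.* Fatou's lemma gives 𝔼(X_{jt,1} − jt)² ≤ jτ² for every positive integer j. Equivalently,

$$j\,\mathbb E\,\mathrm{var}(\lambda_t)+j^2\,\mathbb E(\mathrm{mean}(\lambda_t)-t)^2\le j\tau^2 .$$

So λ_t has mean t almost surely, and the event E = {var(λ_t) ≤ 2τ²} has probability at least 1/2. On E, Chebyshev's inequality gives λ_t(B) ≥ 1/2 for B = [0, t + 2τ].

*Privacy.* Let k = ⌊(L − ln 8)/ε⌋, so that k ≤ t. Move k instances, one at a time, from the last class to a class of size t. Chaining the privacy inequality gives the factor e^{kε} and an additive term of at most δe^{kε}/ε ≤ 1/8.

This inequality passes to the limit for continuous [0, 1]-valued tests of finitely many coordinates. It then extends to all events by L¹ approximation. The event E is determined by the array without its first column. Hence

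$$\tfrac14\le P[X_{t,1}\in B,\ E]\le e^{k\epsilon}\,P[X_{t+k,1}\in B,\ E]+\tfrac18 .$$

We can thus fix an outcome in E for which the almost sure properties above hold and λ_{t+k}(B) ≥ e^{−kε}/8. On the positive axis, the Laplace transform of λ_{t+k} is that of λ_t raised to the power (t + k)/t. Therefore

$$\frac{t+k}t\,\Lambda(2\epsilon)\ge2\epsilon(k-2\tau)-k\epsilon-\ln8\ge L-5-4\epsilon\tau\ge\frac L2 .$$

Since k ≤ t, the lemma follows. □

**LEMMA 6.** *For 0 < u < u′,*

$$\frac{\Lambda(u')}{u'^3}\le\frac{\Lambda(u)}{u^3}+\frac t{12r^2}.$$

PROOF. Let F_n be the Laplace transform of λ_n on the half-plane Re u > 0. Because λ_n is supported on [0, ∞) and has positive mean, F_n is holomorphic and |F_n| < 1.

The semigroup property gives $F_{t+1/r}^{\,rt}=F_t^{\,rt+1}$. So the meromorphic function f = F_{t+1/r}/F_t satisfies f^{rt} = F_t. It is therefore holomorphic, with |f| < 1.

The function φ = 2r(1 − f)/(1 + f) has positive real part and is real on the positive axis. By the Herglotz–Cauer representation [7], any such function has the form

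$$\varphi(u)=\beta u+\int_{[0,\infty)}\frac{u}{u^2+y^2}\,d\kappa(y)\qquad(u>0),$$

where β ≥ 0 and κ is a positive measure.

For u > 0 put ψ(u) = −t^{−1} ln F_t(u) = u − Λ(u)/t. By Jensen's inequality, 0 ≤ ψ(u) ≤ u. We have φ = 2r tanh(ψ/(2r)). Since λ_t has mean t, it follows that φ(u)/u → 1 as u ↓ 0. Monotone convergence then gives β + ∫y^{−2}dκ = 1, and so

$$\frac{u-\varphi(u)}{u^3}=\int\frac{d\kappa(y)}{y^2(u^2+y^2)} .$$

The right side is non-increasing in u. Finally, the inequalities y − y³/3 ≤ tanh y ≤ y give

$$\frac{\Lambda(u)}t\le u-\varphi(u)\le\frac{\Lambda(u)}t+\frac{u^3}{12r^2},$$

and the lemma follows. □

We now finish the proof. Since Λ(0) = 0 and Λ(2ε) ≥ L/4 > 1, there is u₀ < 2ε with Λ(u₀) = 1. Our choice of r gives t/(12r²) ≤ L/(48ε³). Lemma 6 with u′ = 2ε therefore yields

$$u_0^{-3}\ge\frac L{32\epsilon^3}-\frac L{48\epsilon^3}=\frac L{96\epsilon^3}.$$

In particular t/(12r²) ≤ 2u₀^{−3}. Lemma 6 with u′ = 2u₀ now gives Λ(2u₀) ≤ 24.

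Let X ∼ λ_t and Y = u₀(t − X). Using e^y − 1 ≤ ye^y and the Cauchy–Schwarz inequality,

$$e-1=\mathbb E[e^Y-1]\le\sqrt{\mathbb EY^2\ \mathbb Ee^{2Y}}\le\sqrt2\,\tau u_0\,e^{12}.$$

Hence τ = Ω(L^{1/3}/ε), which proves Theorem 2. □

### 3.2 Weighted bootstraps

**THEOREM 3.** *If for infinitely many m there is an (ε, δ)-private weighted bootstrap with distortion at most V, then*

$$V\ge \frac{L}{32\,t\epsilon^2}.$$

*For δ = 0 this is tight. When εt exceeds a universal constant, there is for every m an (ε, 0)-private weighted bootstrap with distortion O(1/ε).*

PROOF. As before, the bound is immediate if ετ > L/16. Otherwise we apply Lemma 5.

A bootstrap is defined for classes of every size, and a class of size n receives weight of mean n. This gives tightness for small classes too. So the proof of Lemma 5 works with 𝒩 equal to all positive integers. Then λ_t is the t-fold convolution of a law λ₁ on [0, ∞) with mean 1 and variance at most 2τ²/t.

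We have e^y ≤ 1 + y + y² for y ≤ 1. Apply this to y = u(1 − W), with W ∼ λ₁ and u ≤ 1, to get Λ(u) ≤ 2τ²u². Thus L/4 ≤ 8ε²τ², which is the lower bound.

For the upper bound, take b² to be a small constant times εt, and replace (3) by

$$\tilde G^s(z)=\exp\big(s\,[\,b^2(w-q)+\nu(z)-\nu(1)\,]\big).$$

This is a compound Poisson generating function for every s > 0, so the resulting mechanism is a weighted bootstrap.

For s ≥ 1, $\tilde G^s$ is A(z)/(1 − w) times a series with non-negative coefficients. Hence $0\preceq(1-w)\tilde G^s\preceq\tilde G^s$, and the bounds of Lemma 1 still hold. Writing w − q = (1 − q) − (1 − w), we see that the logarithm of each coefficient has derivative O(b²) in s. This gives (ε, 0)-privacy.

At s = 1 the mean is at least qb² and the variance is at most 7b². The proof of Lemma 2 gives distortion O(t/b²) = O(1/ε). □

## 4. CLASS RATIO ESTIMATION FROM THE RELEASE

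The estimator of [12] computes coefficients $\hat\alpha_i$ from the features alone. It returns the projection $\hat\rho_u$ of $\sum_i\hat\alpha_i\hat\rho_i$ onto the simplex, where $\hat\rho_i$ is the vector of class ratios in the i-th training set.

Suppose that each training set, of size m_i, is released independently by our mechanism. Let $\tilde\rho_u$ be the resulting estimate. The release errors are independent and centered, and projection is non-expansive. Conditionally on the data,

$$\mathbb E\|\tilde\rho_u-\hat\rho_u\|^2\le O\Big(\frac{L^{2/3}}{t\epsilon^2}\Big)\sum_i\frac{\hat\alpha_i^2}{m_i}.$$

The bound has no explicit dependence on the number of classes. The sum on the right is also the scale of the sampling error in the training ratios. So, even with δ = 0, the privacy error becomes negligible on that scale as t grows. Under pure privacy, Theorem 3 rules out such a vanishing distortion, uniformly in the set size, for weighted bootstraps.

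## 5. RELATED WORK

Our question comes from the scaled Dirichlet mechanism [12]. Gohari et al. [10] also analyze Dirichlet noise for inputs away from the boundary of the simplex. Machanavajjhala et al. [16] use Dirichlet-multinomial synthesis with dummy counts. The closest work we know is Hoshino's study of private sampling [11], which uses the quasi-multinomial law to reduce the number of dummies. That family is also closed under merging. We know of no earlier optimization over all mergeable mechanisms.

Another line of work obtains (ε, δ)-privacy by subsampling when rare values are absent or suppressed [4, 8, 15]. Theorem 3 limits what any exchangeable resampling or reweighting can achieve in our setting, and Theorem 1 goes below that limit.

Additive mechanisms can preserve totals without bias [9], but their outputs may be negative. Abowd et al. [1] prove a cost of non-negativity that arises from empty cells. The cost in Theorem 2 is present even though all cells are large.

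Several of our tools come from other areas.

- Infinitely divisible noise is standard in distributed privacy [2], and polynomial tails are used to hide changes of scale in [17].
- The law with generating function M_x(qz)/M_x(q) is the photon count of a squeezed coherent state [20]. It is known in optics that the variance of this count can be as small as the 2/3 power of its mean [5].
- The cubic exponent in Lemma 6 has precedents in the boundary Schwarz lemma of Burns and Krantz [6] and, as we recall it, in Kamynin's half-plane version of the Marcinkiewicz theorem [14]. Our proof uses neither result.

The new elements are the private semigroup (3), its analysis, and the proof that its order is optimal.

## 6. CONCLUSION

In this paper we asked how accurate a private release of class ratios can be if it is valid and commutes with merging. Under pure privacy the optimal distortion has order t^{−1/3}ε^{−4/3}, and no reweighting of the instances attains it. Under approximate privacy our mechanism replaces the factor L, which the Dirichlet mechanism must pay, by L^{2/3}.

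The results concern orders of magnitude. Our constants are large, and we do not claim an improvement at the set sizes tested in [12]. The lower bounds are proved by compactness, so they do not say how large m must be. For δ > 0 and 4ε³t > L, it remains open whether a mechanism defined only on integer counts can improve on Theorem 1.

## 7. REFERENCES

[1] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. In *NeurIPS*, 2021.

[2] G. Ács and C. Castelluccia. I have a DREAM! (Differentially private smart metering). In *Information Hiding*, 2011.

[3] D. Aldous. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*. Springer, 1985.

[4] A. Bharadwaj and G. Cormode. Sample-and-threshold differential privacy: Histograms and applications. In *AISTATS*, 2022.

[5] R. S. Bondurant and J. H. Shapiro. Squeezed states in phase-sensing interferometers. *Physical Review D*, 30, 1984.

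[6] D. M. Burns and S. G. Krantz. Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary. *Journal of the AMS*, 7, 1994.

[7] W. Cauer. The Poisson integral for functions with positive real part. *Bulletin of the AMS*, 38, 1932.

[8] K. Chaudhuri and N. Mishra. When random sampling preserves privacy. In *CRYPTO*, 2006.

[9] P. Dharangutte, J. Gao, R. Gong, and F.-Y. Yu. Integer subspace differential privacy. arXiv:2212.00936, 2022.

[10] P. Gohari, B. Wu, M. Hale, and U. Topcu. The Dirichlet mechanism for differential privacy on the unit simplex. arXiv:1910.00043, 2019.

[11] N. Hoshino. A firm foundation for statistical disclosure control. *Japanese Journal of Statistics and Data Science*, 3, 2020.

[12] A. Iyer, J. S. Nath, and S. Sarawagi. Privacy-preserving class ratio estimation. In *KDD*, 2016.

[13] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 28, 1928.

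[14] I. P. Kamynin. Generalization of the theorem of Marcinkiewicz on entire characteristic functions of probability distributions. *Zapiski Nauchnykh Seminarov LOMI*, 1979.

[15] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy. In *ASIACCS*, 2012.

[16] A. Machanavajjhala, D. Kifer, J. Abowd, J. Gehrke, and L. Vilhuber. Privacy: Theory meets practice on the map. In *ICDE*, 2008.

[17] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[18] D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9, 1981.

[19] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[20] H. P. Yuen. Two-photon coherent states of the radiation field. *Physical Review A*, 13, 1976.
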